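\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\somi}{\sum_{i=1}^{k-1}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{A short proof of the asymptotic normality\\ of Weibull tail-coefficient estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gardes and Girard on the asymptotic
normality of a family of Weibull tail-coefficient estimators, under the
original assumptions. One Lipschitz bound reduces the estimators to a mean of
independent exponential variables, to which the classical central limit theorem
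applies. The results on extreme quantiles and on asymptotic mean-square errors
are then recovered.
\end{abstract}

\section{Introduction}
\label{intro}

Consider the order statistics $X_{1,n}\leq\dots\leq X_{n,n}$ of $n$ independent
observations from a distribution function $F$. Put $H=-\log(1-F)$ and
$\invH(x)=\inf\{y,\ H(y)\geq x\}$. The distribution has Weibull
tail-coefficient $\theta>0$ if
\begin{description}
\item[(A.1)] $\invH(x)=x^\theta\ell(x)$, with $\ell$ slowly varying at infinity.
\end{description}
Given integers $1\leq k_n<n$ and constants $T_n>0$, Gardes and
Girard~\cite{GG06} estimate $\theta$ by rescaling the Hill statistic:
\begin{equation}
\label{deftheta}
\hat\theta_n=\frac{M_n}{T_n},\qquad
M_n=\frac{1}{k_n}\sum_{i=1}^{k_n}\left(\log X_{n-i+1,n}-\log X_{n-k_n+1,n}\right).
\end{equation}
Write $t_n=\log(n/k_n)$. For $0<p_n<1/n$, the quantile
$x_{p_n}=\invH(\log(1/p_n))$ is estimated, as in~\cite{GG05}, by
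\[
\hat x_{p_n}=X_{n-k_n+1,n}\,\tau_n^{\hat\theta_n},\qquad \tau_n=\log(1/p_n)/t_n .
\]

The main theorem of~\cite{GG06}, Theorem~\ref{NAtheta} below, is the asymptotic
normality of~(\ref{deftheta}). Its original proof expands $M_n$ around the
random threshold, which produces sums with random mean and variance. These are
handled by conditioning, third-moment estimates and Esseen's inequality. The
random mean is then removed by differentiating under the integral sign and
using the limit distribution of the threshold.

Other treatments expand the logarithm in powers of $1/t_n$. This leaves a
remainder $O_{\rm P}(1/t_n)$ in~\cite{GG08} and $o_{\rm P}(1/t_n)$
in~\cite{CHG,HCG}, which can be discarded at the rate $k_n^{-1/2}$ only under a
restriction such as $k_n^{1/2}/t_n\to0$, also assumed in~\cite{G04}.
Theorem~\ref{NAtheta} has no such restriction. See also~\cite{DGGG} for an
approach through log-spacings and~\cite{GGG} for a larger class of tails.

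The proof proposed here works at the deterministic point $t_n$. The function
$x\mapsto t_n\log(\invH(t_n+x)/\invH(t_n))$ is written $\theta x+r_n(x)$, and
the remainder $r_n$ is centered instead of being expanded. Its slope is small,
and this one fact shows both that it adds no asymptotic variance and that the
randomness of the threshold is negligible. No conditioning, Esseen inequality,
triangular array theorem or result from regular variation theory is needed.
The use of R\'enyi's representation~\cite{Renyi} is shared with~\cite{GG06}.
Treating the fluctuations around a deterministic centering separately from the
bias is a classical idea for the Hill statistic and for sums of extremes,
see~\cite{CM,DR,HR} and, in the Gumbel domain, \cite{Lo86,Lo89}.

The limit theorems are stated in Section~\ref{AN} and applied to three
estimators in Section~\ref{examples}. Section~\ref{proofs} contains their
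proofs, and two lemmas are proved in the Appendix. The whole argument for the
main theorem consists of Lemma~\ref{lemlip}, the first paragraph of
Section~\ref{mainproofs} and the two proofs which follow it.

\section{Asymptotic normality}
\label{AN}

Let $K_\rho(u)=\int_1^u s^{\rho-1}ds$. The second-order condition
of~\cite{GG06} is the equivalence $\log(\ell(ux)/\ell(x))\sim b(x)K_\rho(u)$,
locally uniformly in $u\geq1$. Written out as in~\cite{DGGG}, it reads:
\begin{description}
\item[(A.2)] There are $\rho\leq0$ and a function $b$ tending to $0$ at
infinity such that, for all $A>1$ and $\varepsilon>0$, and for $x$ large enough,
\[
\left|\log\frac{\ell(ux)}{\ell(x)}-b(x)K_\rho(u)\right|
\leq\varepsilon|b(x)|K_\rho(u),\qquad 1\leq u\leq A.
\]
\end{description}
The case $b=0$ of Weibull distributions is included. The uniformity of the
relative error near $u=1$ is used in~\cite{GG06}, Lemma~4, and
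Section~\ref{cex} shows that the theorem is false without it.

Throughout, $Y$ is a standard exponential variable, and
\[
\mu_0(t)=\E\log\left(1+\frac Yt\right),\qquad
a_n=\frac{\mu_0(t_n)}{T_n}-1,\qquad
m_n=t_n\,\E\log\frac{\invH(t_n+Y)}{\invH(t_n)} .
\]
The first step requires no link between $k_n$ and $b$.

\begin{prop}
\label{propM}
Under \Au~and \Ad, if $k_n\to\infty$ and $k_n/n\to0$, then
\[
k_n^{1/2}(t_nM_n-m_n)\tod{\mathcal N}(0,\theta^2).
\]
\end{prop}

\noindent Evaluating $m_n$ by dominated convergence gives the main theorem.

\begin{Theo}[\cite{GG06}, Theorem 1]
\label{NAtheta}
Under \Au~and \Ad, if $k_n\to\infty$, $k_n/n\to0$, $t_nT_n\to1$ and
$k_n^{1/2}b(t_n)\to\lambda\in\R$, then
\[
k_n^{1/2}\left(\hat\theta_n-\theta-b(t_n)-\theta a_n\right)\tod{\mathcal N}(0,\theta^2).
\]
\end{Theo}

\noindent The asymptotic mean-square error is accordingly defined as
\begin{equation}
\label{AMSE}
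AMSE(\hat\theta_n)=(\theta a_n+b(t_n))^2+\theta^2/k_n .
\end{equation}
The next result is obtained in~\cite{GG06} from a general theorem
of~\cite{GG05}. It is proved here directly.

\begin{Theo}[\cite{GG06}, Theorem 2]
\label{NAquant}
Under the assumptions of Theorem~\ref{NAtheta} with $\lambda=0$, if $(\tau_n)$
is bounded, then
\[
\frac{k_n^{1/2}}{\log\tau_n}\left(\frac{\hat x_{p_n}}{x_{p_n}}-\tau_n^{\theta a_n}\right)
\tod{\mathcal N}(0,\theta^2).
\]
\end{Theo}

\section{Comparison of three estimators}
\label{examples}

\subsection{Limit distributions}

The normalizations studied in~\cite{GG06} are
\[
T_n^{(1)}=\mu_0(t_n),\qquad
T_n^{(2)}=\frac1{k_n}\sum_{i=1}^{k_n}\log\left(1+\frac{\log(k_n/i)}{t_n}\right),\qquad
T_n^{(3)}=\frac1{t_n},
\]
the second one giving the estimator of~\cite{G04}. A superscript $(j)$ marks
the quantities built from $T_n^{(j)}$.

\begin{Coro}
\label{coro}
Assume \Au, \Ad, $k_n\to\infty$, $k_n/n\to0$ and $k_n^{1/2}b(t_n)\to0$. Let
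$j\in\{1,2,3\}$ and, if $j=3$, assume also $k_n^{1/2}/t_n\to0$. Then
$k_n^{1/2}(\hat\theta_n^{(j)}-\theta)\tod{\mathcal N}(0,\theta^2)$. If
$(\tau_n)$ is bounded, $k_n^{1/2}(\hat x_{p_n}^{(j)}/x_{p_n}-1)/\log\tau_n$ has
the same limit.
\end{Coro}

\noindent This is Corollary~1 of~\cite{GG06} without the condition
$\log k_n/\log n\to0$ imposed there for $j=2$. The gain concerns Weibull tails
with $b=0$. A similar statement for a variant of $\hat\theta_n^{(2)}$ appears
in~\cite{HCG}, Corollary~1.

\subsection{Asymptotic mean-square errors}

Write $A_j=AMSE(\hat\theta_n^{(j)})$.

\begin{Theo}[\cite{GG06}, Theorem 3]
\label{theoAMSE}
Assume \Au, \Ad, $k_n\to\infty$, $\log k_n/\log n\to0$ and
$k_n^{1/2}b(t_n)\to\lambda\in\R$. The following inequalities hold for $n$ large
enough.
\begin{itemize}
\item[i)] Let $b$ be ultimately non-positive, with
$-4b(\log n)k_n/\log k_n\to\alpha\in[0,\infty]$. Then $A_2<A_1<A_3$ if
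$\alpha>\theta$, and $A_1<\min(A_2,A_3)$ if $\alpha<\theta$.
\item[ii)] Let $b$ be ultimately non-negative, with
$2xb(x)\to\beta\in[0,\infty]$ as $x\to\infty$. Then $A_3<A_1<A_2$ if
$\beta>\theta$, and $A_1<\min(A_2,A_3)$ if $\beta<\theta$.
\end{itemize}
\end{Theo}

\section{Proofs}
\label{proofs}

From now on $k=k_n$ and $t=t_n$, both of which tend to infinity. We set
$L=\log\ell$ and $h(x)=\log\invH(x)=\theta\log x+L(x)$.

\subsection{Preliminary lemmas}

Both lemmas are deterministic. The first one extends the local condition
\Ad~to a bound on a half-line.

\begin{Lem}
\label{lemlip}
Under \Ad:
\begin{itemize}
\item[i)] $b(ux)=b(x)(u^\rho+o(1))$ as $x\to\infty$, uniformly in $u\in[1,2]$;
\item[ii)] $|L(y)-L(x)|\leq2|b(x)|(y-x)/x$ for $x$ large enough and all $y\geq x$.
\end{itemize}
\end{Lem}

\noindent The second one is not used for Proposition~\ref{propM} or
Theorem~\ref{NAtheta}.

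\begin{Lem}
\label{leman}
If $k\to\infty$ and $k/n\to0$, then $tT_n^{(j)}\to1$ for $j=1,2,3$, and
\[
a_n^{(1)}=0,\qquad
a_n^{(2)}=\frac{\log k}{2k}\left(1+o(1)+O\left(\frac{\log k}{t}\right)\right),\qquad
a_n^{(3)}\sim-\frac1t .
\]
\end{Lem}

\subsection{Proofs of the main results}
\label{mainproofs}

We may take $X_{i,n}=\invH(E_{i,n})$, where the $E_{i,n}$ are the order
statistics of a standard exponential sample. R\'enyi's
representation~\cite{Renyi} states that $E_{n-i+1,n}=\sum_{j=i}^n e_j/j$ for
$1\leq i\leq n$, with $e_1,\dots,e_n$ independent standard exponential
variables. It has two consequences. First, the excesses
$E_{n-i+1,n}-E_{n-k+1,n}$, $i<k$, may be taken to be the ordered values of
independent copies $Y_1,\dots,Y_{k-1}$ of $Y$. Second, $D_n=E_{n-k+1,n}-t$ has
mean $\sum_{j=k}^n1/j-\log(n/k)\in[0,1/k]$ and variance
$\sum_{j=k}^n1/j^2\leq1/(k-1)$, whence
\begin{equation}
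\label{seuil}
D_n=O_{\rm P}(k^{-1/2}).
\end{equation}

\noindent{\bf Proof of Proposition~\ref{propM}} $-$ For $x\geq-1$, let
\[
r_n(x)=t\,(h(t+x)-h(t))-\theta x,
\]
so that $r_n(0)=0$ and $m_n=\theta+\E r_n(Y)$. For $-1\leq x\leq y$,
\[
r_n(y)-r_n(x)=-\theta\int_x^y\frac{s}{t+s}\,ds+t\,(L(t+y)-L(t+x)).
\]
For $s\in[x,y]$ and $n$ large, $t+s\geq t/2$ and $\max(1,|s|)\leq2+y$.
Lemma~\ref{lemlip}~ii) thus gives
\begin{equation}
\label{lip}
|r_n(y)-r_n(x)|\leq\delta_n(2+y)(y-x),\qquad
\delta_n=\frac{2\theta}{t}+4\sup_{s\geq t-1}|b(s)|\to0 .
\end{equation}
On the event $\{|D_n|\leq1\}$, whose probability tends to one, we have
$ktM_n=\somi(\theta Y_i+r_n(D_n+Y_i)-r_n(D_n))$, that is,
\begin{align*}
k^{1/2}(tM_n-m_n)
={}&\theta k^{-1/2}\somi(Y_i-1)+k^{-1/2}\somi\left(r_n(Y_i)-\E r_n(Y)\right)\\
&+k^{-1/2}\somi\left(r_n(D_n+Y_i)-r_n(Y_i)-r_n(D_n)\right)-k^{-1/2}m_n .
\end{align*}
The first term converges to ${\mathcal N}(0,\theta^2)$ by the central limit
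theorem. The other three tend to zero in probability by~(\ref{lip}). Indeed,
the second is centered, with variance at most
$\E r_n^2(Y)\leq\delta_n^2\,\E(Y^2(2+Y)^2)$. The third is bounded in absolute
value by
\[
\delta_n\,k^{1/2}|D_n|\;\frac1k\somi(6+Y_i),
\]
which is $O_{\rm P}(\delta_n)$ by~(\ref{seuil}). For the fourth,
$|m_n-\theta|\leq\delta_n\E(Y(2+Y))\to0$. \CQFD

\noindent{\bf Proof of Theorem~\ref{NAtheta}} $-$ By definition,
$m_n=\theta t\mu_0(t)+t\,\E(L(t+Y)-L(t))$. For fixed $y\geq0$, \Ad~and
$tK_\rho(1+y/t)\to y$ yield
\[
t\,(L(t+y)-L(t))=b(t)(y+o(1)).
\]
By Lemma~\ref{lemlip}~ii), the left-hand side is at most $2|b(t)|y$ in absolute
value for all $y\geq0$. It therefore vanishes when $b(t)=0$, and otherwise we
divide by $b(t)$ and apply dominated convergence. Hence
$m_n=\theta t\mu_0(t)+b(t)(1+o(1))$. Since $tT_n\to1$, it follows that
\[
\hat\theta_n-\theta-\theta a_n-b(t)=\frac{tM_n-m_n}{tT_n}+b(t)\,o(1).
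\]
Multiply by $k^{1/2}$. As $k^{1/2}b(t)$ is bounded, Proposition~\ref{propM}
gives the result. \CQFD

\noindent{\bf Proof of Theorem~\ref{NAquant}} $-$ We use the usual
decomposition of the logarithmic error, see for instance~\cite{DGGGq}. Since
$\log x_{p_n}=h(\tau_nt)$, the variable
$W_n=\log(\hat x_{p_n}/x_{p_n})-\theta a_n\log\tau_n$ satisfies, on
$\{|D_n|\leq1\}$,
\[
W_n=(\hat\theta_n-\theta-\theta a_n)\log\tau_n
+\frac{\theta D_n+r_n(D_n)}{t}-(L(\tau_nt)-L(t)).
\]
As $(\tau_n)$ is bounded and $p_n<1/n$, there is $c>0$ with
$\log\tau_n\geq c(\tau_n-1)\geq c(\log k)/t$. After multiplication by
$k^{1/2}/\log\tau_n$, the first term converges to ${\mathcal N}(0,\theta^2)$ by
Theorem~\ref{NAtheta}. The second becomes $O_{\rm P}(1/\log k)$
by~(\ref{seuil}) and~(\ref{lip}), and the third is bounded by
$2k^{1/2}|b(t)|/c\to0$ by Lemma~\ref{lemlip}~ii). Thus
$k^{1/2}W_n/\log\tau_n\tod{\mathcal N}(0,\theta^2)$, and in particular
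$W_n=o_{\rm P}(1)$. Lemma~\ref{leman} gives $t\mu_0(t)\to1$, so that $a_n\to0$
and
\[
\hat x_{p_n}/x_{p_n}-\tau_n^{\theta a_n}
=\tau_n^{\theta a_n}({\rm e}^{W_n}-1)=W_n(1+o_{\rm P}(1)).
\]
The result follows. \CQFD

\noindent{\bf Proof of Corollary~\ref{coro}} $-$ In each case,
Lemma~\ref{leman} gives $tT_n^{(j)}\to1$ and $k^{1/2}a_n^{(j)}\to0$. Apply
Theorems~\ref{NAtheta} and~\ref{NAquant}, noting for the latter that
$\tau_n^{\theta a_n}-1=O(|a_n|\log\tau_n)$. \CQFD

\noindent{\bf Proof of Theorem~\ref{theoAMSE}} $-$ As in~\cite{GG06}, we read
the signs from the identity
\[
A_j-A_1=\theta\,(a_n^{(j)})^2\left(\theta+2b(t)/a_n^{(j)}\right),\qquad j=2,3,
\]
which follows from~(\ref{AMSE}). Here $t\sim\log n$. Hence
$a_n^{(2)}\sim(\log k)/(2k)$ and $a_n^{(3)}\sim-1/t$ by Lemma~\ref{leman}, and
$b(\log n)=b(t)(1+o(1))$ by Lemma~\ref{lemlip}~i). In case~i),
$b(t)/a_n^{(3)}\geq0$ for large $n$, so that $A_3>A_1$, while
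$2b(t)/a_n^{(2)}\to-\alpha$. In case~ii), $b(t)/a_n^{(2)}\geq0$ for large $n$,
so that $A_2>A_1$, while $2b(t)/a_n^{(3)}\to-\beta$. \CQFD

\subsection{A remark on the second-order condition}
\label{cex}

In Theorem~\ref{NAtheta}, \Ad~cannot be understood as the mere locally uniform
convergence of $(L(ux)-L(x))/b(x)$ to $K_\rho(u)$. Take, for large $x$,
\[
h(x)=\log x+\log\log x+\frac{\sin x}{2x}.
\]
Then $xh'(x)=1+\frac12\cos x+o(1)$, so $h$ is ultimately increasing.
Condition \Au~and this weaker convergence hold with $\theta=1$, $\rho=0$ and
$b(x)=1/\log x$. Choose $k=\lfloor\log\log n\rfloor$, so that
$k^{1/2}b(t)\to0$. Uniformly in $s\geq-1$,
\[
th'(t+s)=1+\tfrac12\cos(t+s)+(2+s)\,o(1).
\]
Integrate over $[D_n,D_n+Y_i]$ and average over $i$. The law of large numbers,
(\ref{seuil}) and $\E\cos Y=\E\sin Y=1/2$ give
\[
\hat\theta_n^{(3)}=tM_n=1+(\cos t-\sin t)/4+o_{\rm P}(1).
\]
Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, this estimator is not even
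consistent.

\begin{thebibliography}{99}

\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987),
{\it Regular Variation}, Cambridge University Press.

\bibitem{CHG} Caeiro, F., Henriques-Rodrigues, L., Gomes, M.I. (2022), The use
of generalized means in the estimation of the Weibull tail coefficient,
{\it Computational and Mathematical Methods}, article 7290822.

\bibitem{CM} Cs\"org\H{o}, S., Mason, D.M. (1985), Central limit theorems for
sums of extreme values, {\it Math. Proc. Cambridge Philos. Soc.}, {\bf 98},
547--558.

\bibitem{DR} Davis, R., Resnick, S. (1984), Tail estimates motivated by extreme
value theory, {\it Ann. Statist.}, {\bf 12}, 1467--1487.

\bibitem{DGGG} Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008),
Bias-reduced estimators of the Weibull tail-coefficient, {\it Test}, {\bf 17},
311--331. arXiv:1103.6172.

\bibitem{DGGGq} Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008),
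Bias-reduced extreme quantile estimators of Weibull tail-distributions,
{\it J. Statist. Plann. Inference}, {\bf 138}, 1389--1401. arXiv:1103.6204.

\bibitem{GG05} Gardes, L., Girard, S. (2005), Estimating extreme quantiles of
Weibull tail-distributions, {\it Comm. Statist. Theory Methods}, {\bf 34},
1065--1080.

\bibitem{GG06} Gardes, L., Girard, S. (2006), Comparison of Weibull
tail-coefficient estimators, {\it REVSTAT}, {\bf 4}, 163--188. arXiv:1104.0764.

\bibitem{GG08} Gardes, L., Girard, S. (2008), Estimation of the Weibull
tail-coefficient with linear combination of upper order statistics,
{\it J. Statist. Plann. Inference}, {\bf 138}, 1416--1427. arXiv:1103.5894.

\bibitem{GGG} Gardes, L., Girard, S., Guillou, A. (2011), Weibull
tail-distributions revisited: a new look at some tail estimators,
{\it J. Statist. Plann. Inference}, {\bf 141}, 429--444.

\bibitem{GEL} Geluk, J.L., de Haan, L. (1987), {\it Regular Variation,
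Extensions and Tauberian Theorems}, CWI Tract 40, Amsterdam.

\bibitem{G04} Girard, S. (2004), A Hill type estimator of the Weibull
tail-coefficient, {\it Comm. Statist. Theory Methods}, {\bf 33}, 205--234.

\bibitem{HR} de Haan, L., Resnick, S. (1998), On asymptotic normality of the
Hill estimator, {\it Stochastic Models}, {\bf 14}, 849--866.

\bibitem{HCG} Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I. (2023),
Improvements in the estimation of the Weibull tail coefficient: a comparative
study, arXiv:2310.01072.

\bibitem{Lo86} Lo, G.S. (1986), Asymptotic behavior of Hill's estimate and
applications, {\it J. Appl. Probab.}, {\bf 23}, 922--936.

\bibitem{Lo89} Lo, G.S. (1989), A note on the asymptotic normality of sums of
extreme values, {\it J. Statist. Plann. Inference}, {\bf 22}, 127--136.
arXiv:1607.04848.

\bibitem{Renyi} R\'enyi, A. (1953), On the theory of order statistics,
{\it Acta Math. Acad. Sci. Hungar.}, {\bf 4}, 191--231.

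\end{thebibliography}

\section*{Appendix: proofs of the lemmas}

\noindent{\bf Proof of Lemma~\ref{lemlip}} $-$ Both arguments are standard in
regular variation, compare~\cite{BGT,GEL}.

\noindent i) Evaluate $L(2ux)-L(ux)$ by \Ad, first from the base point $ux$ and
then from the base point $x$. Uniformly in $u\in[1,2]$,
\[
b(ux)K_\rho(2)(1+o(1))=b(x)\left(K_\rho(2u)-K_\rho(u)+o(1)\right),
\]
and $K_\rho(2u)-K_\rho(u)=u^\rho K_\rho(2)$.

\noindent ii) For large $x$ and $x\leq y\leq2x$, the bound follows from
\Ad~with $\varepsilon=1$, because $K_\rho(u)\leq u-1$. For larger $y$, cut
$[x,y]$ at the points $2x,4x,\dots$ and add the bounds on the pieces. Their
constants do not increase, since $|b(2z)|/(2z)\leq|b(z)|/z$ for all large $z$
by~i). \CQFD

\noindent{\bf Proof of Lemma~\ref{leman}} $-$ On $[0,\infty)$, the function
$\varphi(x)=x-t\log(1+x/t)$ is non-negative and increasing, and lies between
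$x^2/(2t)-x^3/(3t^2)$ and $x^2/(2t)$. Therefore
\[
t\mu_0(t)=1-\E\varphi(Y)=1-1/t+O(1/t^2),
\]
which settles the cases $j=1$ and $j=3$. For $j=2$, we separate the linear part
as in~\cite{GG08}, Lemma~2. With $\psi(u)=\varphi(\log(1/u))$,
\[
t\,(\mu_0(t)-T_n^{(2)})
=\left[1-\frac1k\log\frac{k^k}{k!}\right]
-\left[\int_0^1\psi(u)du-\frac1k\sum_{i=1}^k\psi(i/k)\right].
\]
By Stirling's formula, the first bracket is $(\log k)/(2k)+O(1/k)$. Since
$\psi$ is non-negative and decreasing, the second lies between $0$ and
\[
\int_0^{1/k}\psi(u)du\leq\frac1{2t}\int_0^{1/k}\log^2u\,du
=O\left(\frac{\log^2k}{kt}\right).
\]
Hence $tT_n^{(2)}\to1$, and dividing by $tT_n^{(2)}$ gives the expansion of
$a_n^{(2)}$. \CQFD

\end{document}
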